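\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtcolorbox{resultbox}{colback=gray!7,colframe=black,boxrule=0.5pt,arc=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\RAP}{\Pi_{\mathrm{RAP}}}

\title{RAP in Two Identities: A Short Proof of the Finite-Set Guarantee
for Radial-Angular Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radial-angular random projection (RAP) compresses a hyperbolic point by keeping
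its radius and replacing its direction with a normalized Gaussian sketch.
\citet{liu2026rap} bound its distortion on finite sets of bounded radius and
minimum separation. Their proof is a perturbation analysis of
$\operatorname{arcosh}$, valid under a smallness condition that links the
accuracy, the radius, and the separation. We give a shorter proof from two
elementary identities. One removes the normalization, and the other expresses
the change in distance exactly, so that $\operatorname{arcosh}$ never has to be
estimated. The proof recovers both the pairwise and the uniform bound of the
original theorem. It uses none of the three regularity assumptions, and the same
chain of inequalities shows that RAP preserves all distances among any $n$
points to within $1\pm\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$.
\end{abstract}

\section{Introduction}

A Gaussian matrix with $O(\varepsilon^{-2}\log n)$ rows is likely to change every
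distance among $n$ Euclidean points by a relative error of at most
$\varepsilon$. This is the Gaussian form of the Johnson--Lindenstrauss (JL)
lemma \citep{johnson1984extensions}.

For hyperbolic representations one also wants to retain the distance to the
origin, which records depth in a hierarchy. RAP \citep{liu2026rap} does so by
sketching only the direction of each point. The main theorem of that paper, its
finite-set guarantee, bounds the resulting distortion in terms of a radius bound
$R$ and a separation $\tau$. We ask: \textit{is there a direct proof of this
guarantee that does not need to keep track of $R$ and $\tau$?}

\textbf{Challenges.} Two nonlinear operations stand between the Euclidean sketch
and the hyperbolic distance. \textbf{First}, each sketched direction is divided
by its own random length. The existing proof estimates this effect separately
and obtains an additive error in the angular inner product. \textbf{Second},
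that error must pass through $\operatorname{arcosh}$. The existing proof applies
the mean value theorem, and needs its regularity assumptions to stay away from
the singularity of the derivative.

\textbf{Our approach.} We replace each estimate with an identity. For unit
vectors $\bu,\bv$,
\begin{equation}
\|\bu-\bv\|^2=\min_{\ba\in\mathbb{R}_{>0}\bu,\ \bb\in\mathbb{R}_{>0}\bv}
\frac{\|\ba-\bb\|^2}{\|\ba\|\,\|\bb\|}.
\label{eq:rays}
\end{equation}
The right side depends only on two rays, so normalization has no effect on it.
For $D>0$ and $\widetilde D\ge0$,
\begin{equation}
\tanh\frac{\widetilde D-D}{2}
=\frac{\cosh\widetilde D-\cosh D}{\sinh\widetilde D+\sinh D}.
\label{eq:tanh}
\end{equation}
When $D$ and $\widetilde D$ are the distances before and after projection, the
law of cosines supplies the numerator, and the unknown term
$\sinh\widetilde D\ge0$ can be dropped from the denominator.

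\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item We prove the finite-set RAP guarantee \citep[Theorem~17]{liu2026rap} in
full. The only probabilistic input is the JL tail bound for one vector, and no
lemma of the original paper is used.
\item The same proof removes the radius, separation, and smallness assumptions,
and bounds the distortion by $\varepsilon$ on every finite set
(Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

\paragraph{Hyperbolic dimensionality reduction.}
The RAP map and its analysis through the law of cosines are due to
\citet{liu2026rap}. Theirs is the only earlier proof of the guarantee that we
know. A hyperbolic JL lemma without regularity assumptions was already available
for a different map: \citet{benjamini2009dimension} keep the height in the
half-space model and sketch the horizontal coordinates. Using the mean value
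theorem, they show that a horizontal stretch of $1+\varepsilon$ increases a
distance $D$ by at most $2\varepsilon\tanh(D/2)$.
\citet[Theorem~12]{deng2026locality} show that this map inherits both Euclidean
stretch bounds. We follow these works in controlling the sketched coordinate
multiplicatively, and the same $\tanh(D/2)$ appears in our proof. Their map does
not generally preserve radii, and it involves no normalization.

\paragraph{Angles under random projection.}
That JL dimensions suffice to preserve angles goes back to
\citet{magen2002dimensionality}, and preserving a whole subspace is a standard
device in sketching \citep{sarlos2006improved}. The generalized Wielandt
inequality sharply bounds the change of an angle by the condition number of the
linear map \citep{lin2012wielandt}. Our Lemma~\ref{lem:chord} is an elementary
statement of this kind, and we claim no novelty for it. For acute angles, its
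upper bound appears in \citet[Theorem~5]{shi2012margin}. The expansion behind
Equation~\eqref{eq:rays} is familiar from the inner-product case of the
inequality of \citet{dunkl1964simple}, and Equation~\eqref{eq:tanh} is a textbook
sum-to-product formula. Our contribution is to use these two identities in place
of the perturbation analysis of RAP.

\section{Preliminaries}

Hyperbolic space of curvature $-c<0$ is the sheet
$\mathbb{H}^d_c=\{x\in\mathbb{R}^{d+1}:\langle x,x\rangle_L=-1/c,\ x_0>0\}$,
where $\langle x,y\rangle_L=-x_0y_0+x_1y_1+\dots+x_dy_d$. Its distance is given by
$\cosh(\sqrt c\,d_c(x,y))=-c\langle x,y\rangle_L$. All norms are Euclidean.

\paragraph{Polar coordinates.}
Since $\cosh^2-\sinh^2=1$, the points of $\mathbb{H}^d_c$ are exactly
\[
\iota_d(r,\bu)=\tfrac1{\sqrt c}\bigl(\cosh(\sqrt c\,r),\ \sinh(\sqrt c\,r)\,\bu\bigr),
\qquad r\ge0,\quad \bu\in\mathbb{S}^{d-1}.
\]
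For $x=\iota_d(r,\bu)$ and $y=\iota_d(s,\bv)$, substituting
$\langle\bu,\bv\rangle=1-\frac12\|\bu-\bv\|^2$ in the distance formula gives the
law of cosines in the form
\begin{equation}
\cosh(\sqrt c\,d_c(x,y))
=\cosh(\sqrt c\,(r-s))
+\tfrac12\sinh(\sqrt c\,r)\sinh(\sqrt c\,s)\,\|\bu-\bv\|^2.
\label{eq:cosines}
\end{equation}
Taking $s=0$ shows that $r$ is the distance from $x$ to the origin
$o=(1/\sqrt c,\mathbf 0)$. We assign $o$ an arbitrary fixed direction. Any other
anchor can be moved to $o$ by an isometry.

\paragraph{Euclidean JL matrix.}
Throughout, $\bP\in\mathbb{R}^{k\times d}$ has independent $\mathcal N(0,1/k)$
entries. For a fixed $\bw\in\mathbb{R}^d$ and $0<\eta<1$, the chi-squared tail
bound \citep[Example~2.11]{wainwright2019high} reads
\begin{equation}
\Pr\Bigl[\,\bigl|\|\bP\bw\|^2-\|\bw\|^2\bigr|>\eta\|\bw\|^2\Bigr]
\le2e^{-k\eta^2/8}.
\label{eq:jl}
\end{equation}

\section{Methodology}

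\subsection{Problem Definition}

Fix $n\ge2$ distinct points $x_i=\iota_d(r_i,\bu_i)$. RAP sends them to
\[
\RAP(x_i)=\iota_k(r_i,\widetilde\bu_i),
\qquad \widetilde\bu_i=\bP\bu_i/\|\bP\bu_i\|.
\]
Write $d_{ij}=d_c(x_i,x_j)$ and
$\widetilde d_{ij}=d_c(\RAP(x_i),\RAP(x_j))$.

The guarantee of \citet[Theorem~17]{liu2026rap} is as follows. Let
$0<\varepsilon<1$ and $k\ge C\varepsilon^{-2}\log(n/\delta)$, with $C$ an
unspecified universal constant. Suppose that, for all $i\ne j$,
\begin{equation}
r_i\le R,\qquad d_{ij}\ge\tau>0,\qquad
4\varepsilon\sinh^2(\sqrt c\,R)\le\tfrac12\bigl(\cosh(\sqrt c\,\tau)-1\bigr).
\label{eq:old-hyp}
\end{equation}
Then, with probability at least $1-\delta$, every $\RAP(x_i)$ is a well-defined
point of $\mathbb{H}^k_c$ of radius $r_i$, and all pairs satisfy
\begin{equation}
\left|\frac{\widetilde d_{ij}}{d_{ij}}-1\right|
\le\frac{8\varepsilon\sinh(\sqrt c\,r_i)\sinh(\sqrt c\,r_j)}
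{\sqrt c\,d_{ij}\sinh(\sqrt c\,d_{ij})}
\le\frac{8\varepsilon\sinh^2(\sqrt c\,R)}{\sqrt c\,\tau\sinh(\sqrt c\,\tau)}.
\label{eq:old-bound}
\end{equation}

\subsection{Proposed Analysis: RAP without Regularity Assumptions}

Our analysis keeps the factor $\|\bu_i-\bu_j\|^2$ that appears in
Equation~\eqref{eq:cosines}. The error for a nearby pair is then automatically
small, and no hypothesis is needed to make it so.

\begin{resultbox}
\begin{theorem}[Finite-set RAP guarantee]
\label{thm:main}
There is a universal constant $C$ with the following property. Let
$\varepsilon,\delta\in(0,1)$ and $k\ge C\varepsilon^{-2}\log(n/\delta)$, and let
$x_1,\dots,x_n\in\mathbb{H}^d_c$ be distinct. With probability at least
$1-\delta$, every $\RAP(x_i)$ is a well-defined point of $\mathbb{H}^k_c$ of
radius $r_i$, and for all $i\ne j$,
\begin{equation}
\left|\frac{\widetilde d_{ij}}{d_{ij}}-1\right|
\le\varepsilon\,
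\frac{\sinh(\sqrt c\,r_i)\sinh(\sqrt c\,r_j)\,\|\bu_i-\bu_j\|^2}
{\sqrt c\,d_{ij}\sinh(\sqrt c\,d_{ij})}
\le\varepsilon.
\label{eq:main}
\end{equation}
\end{theorem}
\end{resultbox}

Theorem~\ref{thm:main} contains the original guarantee. Since
$\|\bu_i-\bu_j\|^2\le4$, it gives the first inequality of
Equation~\eqref{eq:old-bound}. The second follows from $r_i\le R$ and
$d_{ij}\ge\tau$ by monotonicity. Appendix~\ref{app:proof} gives the complete
proof, and Appendix~\ref{app:comparison} compares it with the original.

\section{Conclusion}

The finite-set RAP guarantee follows from Euclidean JL, a formula for the chord
between two rays, and a sum-to-product identity. This argument also shows that
the regularity assumptions were unnecessary: RAP preserves radii exactly and
distances to within $1\pm\varepsilon$, with a target dimension that is
independent of radius, separation, and curvature.

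\appendix

\section{Proof of the Finite-Set RAP Guarantee}
\label{app:proof}

\subsection{Normalized Angular JL}

\begin{lemma}[Chords are preserved multiplicatively]
\label{lem:chord}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
all $\bP\bu_i$ are nonzero and, for all $i\ne j$,
\[
\bigl|\|\widetilde\bu_i-\widetilde\bu_j\|^2-\|\bu_i-\bu_j\|^2\bigr|
\le\tfrac\varepsilon2\,\|\bu_i-\bu_j\|^2.
\]
\end{lemma}

\begin{proof}
We first recall why JL holds on planes. Put $\eta=\varepsilon/10$ and
$Q(\bw)=\|\bP\bw\|^2-\|\bw\|^2$. For each pair $i<j$, take an orthonormal basis
$\be,\bff$ of $\operatorname{span}(\bu_i,\bu_j)$ and apply
Equation~\eqref{eq:jl} to $\be$, $\bff$, and $\be\pm\bff$. (If the span is a
line, $\be$ alone suffices.) The total failure probability is at most
$4n^2e^{-k\eta^2/8}\le\delta$ for $C$ large enough. Outside this failure event,
every $\bw=s\be+t\bff$ in any of these spans satisfies
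\[
|Q(\bw)|=\bigl|s^2Q(\be)+t^2Q(\bff)
+\tfrac{st}2\bigl(Q(\be+\bff)-Q(\be-\bff)\bigr)\bigr|
\le\eta(|s|+|t|)^2\le\tfrac\varepsilon5\|\bw\|^2.
\]
In particular $\bP\bu_i\ne\mathbf 0$.

Equation~\eqref{eq:rays} holds because
$\|s\bu-t\bv\|^2=(s-t)^2+st\|\bu-\bv\|^2$ for unit vectors $\bu,\bv$. Now $\bP$
maps the rays through $\bu_i,\bu_j$ onto the rays through
$\widetilde\bu_i,\widetilde\bu_j$. It multiplies the numerator and the
denominator of each quotient in Equation~\eqref{eq:rays} by factors in
$[1-\varepsilon/5,1+\varepsilon/5]$. It therefore multiplies the minimum by a
factor between $\frac{5-\varepsilon}{5+\varepsilon}\ge1-\frac\varepsilon2$ and
$\frac{5+\varepsilon}{5-\varepsilon}\le1+\frac\varepsilon2$.
\end{proof}

\subsection{From Chords to Hyperbolic Distances}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:chord}. Each $\widetilde\bu_i$ is a unit
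vector, so $\iota_k(r_i,\widetilde\bu_i)$ is a point of $\mathbb{H}^k_c$ of
radius $r_i$. Fix $i\ne j$ and set
\[
D=\sqrt c\,d_{ij},\qquad \widetilde D=\sqrt c\,\widetilde d_{ij},\qquad
A=\tfrac12\sinh(\sqrt c\,r_i)\sinh(\sqrt c\,r_j)\,\|\bu_i-\bu_j\|^2.
\]
Equation~\eqref{eq:cosines} gives $A\le\cosh D-1$. Since the radii are
unchanged, the same equation and Lemma~\ref{lem:chord} give
$|\cosh\widetilde D-\cosh D|\le\varepsilon A/2$.

Equation~\eqref{eq:tanh} holds because, with $m=(\widetilde D+D)/2$ and
$h=(\widetilde D-D)/2$, its numerator is $2\sinh m\sinh h$ and its denominator is
$2\sinh m\cosh h$. Hence
\[
\tanh\frac{|\widetilde D-D|}2
\le\frac\varepsilon2\,\frac{A}{\sinh D}
\le\frac\varepsilon2\,\frac{\cosh D-1}{\sinh D}
=\frac\varepsilon2\tanh\frac D2<\frac12.
\]
As $\operatorname{artanh}t\le2t$ on $[0,\frac12]$, we conclude that
\[
|\widetilde D-D|\le\frac{2\varepsilon A}{\sinh D}
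\le2\varepsilon\tanh\frac D2\le\varepsilon D.
\]
Dividing by $D$ gives Equation~\eqref{eq:main}.
\end{proof}

\section{Comparison of the Two Proofs}
\label{app:comparison}

Both proofs apply Euclidean JL to $O(n^2)$ fixed vectors and then use the law of
cosines. Table~\ref{tab:comparison} lists the steps in which they differ.

\begin{table}[ht]
\centering
\caption{The original argument (Lemmas 14 and 15 and Theorem 17 of
\citealp{liu2026rap}) and the present one.}
\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Normalization & Separate additive error estimate
& Absent from Equation~\eqref{eq:rays}\\
Recovering distance & Mean value theorem for $\operatorname{arcosh}$, with a
derivative bound along a segment & Equation~\eqref{eq:tanh}\\
Nearby pairs & Smallness condition, checked for each pair using $R$ and $\tau$
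& No condition\\
\bottomrule
\end{tabularx}
\end{table}

We invoke JL at accuracy $\varepsilon/10$ where the original uses $\varepsilon$.
This affects only the universal constant, which we have not optimized;
$C=3200$ suffices. To certify a prescribed distortion through the uniform bound
in Equation~\eqref{eq:old-bound}, the target dimension must grow like
$e^{4\sqrt c\,R}$ as $R\to\infty$ and like $\tau^{-4}$ as $\tau\to0$.
Theorem~\ref{thm:main} has neither dependence.

\end{document}
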